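# Universal Multilabel Classification: The Micro-Averaged $F$-Measure Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes classifier for the micro-averaged $F$-measure needs only the label marginals, while those for the instance-averaged $F$-measure and Jaccard index depend on the joint label distribution. We show that for sample complexity the order of difficulty is reversed. Suppose a class of classifiers with $M$ labels can be learned for the micro-averaged $F$-measure from $n$ instances, each annotated with its *exact* marginals. We prove that it can then be learned for every stable monotone metric, from ordinary labels with arbitrary noise, dependence and cardinality. This takes $\tilde O(n\log M)$ examples, up to polynomial changes in the accuracy. Nothing is assumed about the class. The factor $\log M$ is necessary, and it disappears for micro-averaged $F_\beta$ and Jaccard targets. We also classify the linear-fractional metrics that ignore true negatives and have positive denominator weights, together with the weighted Hamming metrics. Exactly the micro-averaged Tversky indices are complete in this sense. Each of the others can be easier by a factor polynomial in $M$.

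## 1 Introduction

A multilabel classifier can be scored in many ways, and a general theory should explain how the resulting learning problems are related. Koyejo, Natarajan, Ravikumar and Dhillon [11] proposed a common framework for these metrics. For micro-averaged linear-fractional metrics, they showed that the Bayes classifier applies one shared threshold to the label marginals. They left two questions open. The first is what label correlations contribute with finite samples, when the labels share known structure. The second is whether general results hold for decision-theoretic (DTA) utilities, such as the expected per-instance $F$-measure. Their analysis concerns empirical utility maximization (EUM), where the metric is applied to expected counts.

At the population level, DTA utilities are much more complicated. The marginals do not determine the optimal prediction for the per-instance $F$-measure [17], and exactly calibrated convex surrogates for the per-instance Jaccard index need exponentially many coordinates [19]. One might expect these metrics to need more data as well.

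We show that they need at most about $\log M$ times as much, after a polynomial change of accuracy. We represent shared structure by an arbitrary class $\mathcal H$ of multilabel classifiers. The starting point is a problem with neither label noise nor label correlations: compete with $\mathcal H$ in micro-averaged $F$-measure, given the exact marginals at each training instance. Our main result turns any learner for this problem into a learner for all stable monotone metrics, EUM or DTA, under all distributions (Section 3).

This gives a worst-case answer to the first question. For the micro-averaged $F$-measure, exact marginals and arbitrarily dependent noisy labels have equivalent sample complexities, with no loss depending on $M$. It also gives a general result of the kind sought in the second question.

The reduction (Section 4) does not use the target metric until a final validation step. It produces a list of classifiers, one of which matches a given member of $\mathcal H$ on almost every individual instance. Section 5 shows that the factor $\log M$ and the use of classifiers outside $\mathcal H$ are both unavoidable.

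### 1.1 Related Work

The closest earlier result is due to Raman, Subedi and Tewari [16]. For fixed $M$, they show that a class is learnable exactly when each coordinate class is, for every bounded loss that vanishes precisely on correct predictions. Their reductions depend on $M$, and they leave infinitely many outputs open. We show that the metrics separate once $M$ may grow, and we identify the hardest ones. Bounds free of the number of labels are known for multiclass and fixed-size list learning [1, 3, 14], where each instance has one true label. Cohen et al. [4] study precision and recall for finite classes when one positive label is observed. Ye et al. [18] relate EUM and DTA asymptotically under independence, and Mohri and Zhong [13] develop algorithms for generalized multilabel EUM metrics.

Several ingredients of our proof are borrowed:

- linearization of a fractional metric by a threshold [11, 15];
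- boosting a learner into a compression scheme [6, 12];
- validation over a list that covers the class [10];
- rescaling and clipping weak predictions, with weights set by online optimization [2];
- Maurey's sampling argument.

Our counterexamples adapt the idea of labels that identify the hypothesis [5].

## 2 A Framework for Comparing Multilabel Metrics

Let $\mathcal X$ be countable, which avoids questions of measurability. We identify subsets of $[M]$ with vectors in $\{0,1\}^M$. Fix any nonempty class $\mathcal H$ of maps $\mathcal X\to\{0,1\}^M$. Examples $(X,Y)$ are drawn iid from $\mathbb P$. Learners and the classifiers they return may be randomized, and the classifiers need not belong to $\mathcal H$.

A learner is *$\varepsilon$-accurate* for a utility $\mathcal U$ if, with probability at least $1-\varepsilon$, its output satisfies
$$\mathcal U(f)\ge\sup_{h\in\mathcal H}\mathcal U(h)-\varepsilon .$$
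Accuracy parameters always lie in $(0,1/2]$.

A prediction $S$ has counts $\mathrm{TP}=|S\cap Y|$, $\mathrm{FP}=|S\setminus Y|$ and $\mathrm{FN}=|Y\setminus S|$. For $\alpha,\beta>0$, the *Tversky index* is
$$\Psi_{\alpha,\beta}=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}},\qquad 0/0:=1. \tag{1}$$
This family contains $F_1$ ($\alpha=\beta=\frac12$), the other $F$-measures, and Jaccard ($\alpha=\beta=1$). The *micro-averaged* utility applies $\Psi$ to the expected counts. The *instance-averaged* utility is $\mathbb E\,\Psi$.

**Remark 1.** *Our instance-averaged utility is the large-sample limit of the instance-averaged test score, and is a DTA utility. Proposition 1 of [11] concerns its EUM version, in which the expectation is moved inside $\Psi$.*

We say that $S'$ *$\varepsilon$-dominates* $S$ at $Y$ if
$$|S'\cap Y|\ge|S\cap Y|-\varepsilon|S\cup Y|\quad\text{and}\quad|S'|\le|S|+\varepsilon|S\cup Y|. \tag{2}$$
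Following [11], consider utilities of the form
$$\mathcal U(f)=\Phi\big(\mathbb EA_1(f(X),Y),\dots,\mathbb EA_K(f(X),Y)\big),\qquad A_i\in[0,1].$$
Such a utility is *$\lambda$-stable monotone*, for $\lambda\ge1$, if two conditions hold:

- $\Phi$ is coordinatewise nondecreasing and $\lambda$-Lipschitz in the maximum norm.
- $A_i(S',Y)\ge A_i(S,Y)-\lambda\varepsilon$ whenever $S'$ $\varepsilon$-dominates $S$ at $Y$.

**Lemma 1.** *Let $e\ge0$, and let two nonnegative triples of counts satisfy $\mathrm{TP}'\ge\mathrm{TP}-e$, $\mathrm{FP}'\le\mathrm{FP}+e$ and $\mathrm{FN}'\le\mathrm{FN}+e$. If the unprimed triple is nonzero, then*
$$\Psi'_{\alpha,\beta}\ge\Psi_{\alpha,\beta}-\frac{\lambda_0e}{\mathrm{TP}+\mathrm{FP}+\mathrm{FN}},\qquad\lambda_0=\frac{1+\alpha+\beta}{\min(1,\alpha,\beta)}.$$

**Examples.** By Lemma 1, every instance-averaged Tversky index is $2\lambda_0$-stable monotone, whatever the sizes of the label sets. Hamming accuracy is $3$-stable monotone. Further examples come from monotone Lipschitz transformations and combinations, taken before or after the expectation.

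### 2.1 The Marginal Problem

Let $\eta(x)=\mathbb E[Y\mid X=x]$, and identify a randomized classifier with its mean in $[0,1]^M$. A micro-averaged utility depends only on
$$\mathrm{TP}(f)=\mathbb E\langle f,\eta\rangle,\qquad\gamma(f)=\mathbb E\|f\|_1,\qquad\pi=\mathbb E\|\eta\|_1 .$$
Learning it from a bounded sample requires that the labels not be carried by very rare instances. We express this through a positive integer *scale* $k$, which is known to the learner and may be arbitrarily large.

Fix one micro-averaged Tversky index. In the *marginal problem* at scale $k$, the learner receives iid pairs $(X,\eta(X))$. It is promised that $\|\eta(x)\|_1\le k$ for all $x$ and that $\pi\ge\varepsilon k$. Let $n(\varepsilon)\ge1$ be the least sample size for which an $\varepsilon$-accurate learner exists at every scale. This function is nonincreasing.

Define $N_{\rm micro}(\varepsilon)$ in the same way for ordinary examples $(X,Y)$, drawn from a distribution in
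$$\mathcal P_{k,\varepsilon}=\{\mathbb P:\ |Y|\le k\text{ almost surely},\ \pi\ge\varepsilon k\}.$$
This family places no other restriction on label dependence.

Every $\eta\in[0,1]^M$ with $\|\eta\|_1\le k$ is the mean of a random set of size at most $k$. Labels can therefore be simulated from marginals, and
$$n(\varepsilon)\le N_{\rm micro}(\varepsilon). \tag{3}$$
Likewise, a learner that works only for conditionally independent labels, under the promises of the marginal problem, solves that problem.

## 3 Characterizing the Complete Metrics

Let $J=\lceil\log_2M\rceil+1$. Throughout, $C$ denotes a constant that depends only on the coefficients of the linear-fractional metrics involved. It does not depend on $\mathcal H$, $M$, $k$ or $\mathbb P$.

**Theorem 2.** *Let $n(\cdot)$ be the sample complexity of the marginal problem for any one Tversky index and any class $\mathcal H$.*

1. *Let $\mathcal U$ be $\lambda$-stable monotone, and put $\tau=\varepsilon/\lambda$ and $n=n(\tau^C)$. There is a learner that is $\varepsilon$-accurate for $\mathcal U$ under every distribution and uses at most*
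$$\tau^{-C}\big(nJ\log^2(2nJ)+\log K\big)$$
*examples.*
2. *For every micro-averaged Tversky index, possibly a different one, and with $n=n(\varepsilon^C)$,*
$$N_{\rm micro}(\varepsilon)\le\varepsilon^{-C}\,n\log^2(2n).$$

The proof is in Appendix A.3. By part 2 and (3), all micro-averaged Tversky indices have equivalent sample complexities. The equivalence persists when noisy, dependent labels are replaced by exact marginals.

Call a metric *complete* if Theorem 2 holds with its sample complexity in place of $n(\cdot)$. To determine which metrics are complete, consider
$$\Psi_{\alpha,\beta,\nu}=\frac{\mathrm{TP}+\nu\beta\,\mathrm{FN}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}},\qquad\Psi^{\rm Ham}_\delta=\frac{\mathrm{TP}-\delta(\mathrm{TP}+\mathrm{FP})}{k}, \tag{4}$$
where $\alpha,\beta>0$, $0\le\nu<1$ and $0<\delta<1$.

Take any ratio of linear forms in $(\mathrm{TP},\mathrm{FP},\mathrm{FN})$ with positive denominator weights. If it ranks pure false positives lowest and perfect prediction strictly highest, it belongs to the first family up to affine rescaling. The second family is weighted Hamming accuracy at the scale of the label sets, up to a term independent of the classifier. Instance averages are to be learned under all distributions, and the other metrics under every $\mathcal P_{k,\varepsilon}$.

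**Theorem 3.** *A micro- or instance-averaged metric from (4) is complete if and only if it is a micro-averaged Tversky index. For each of the others, there are classes with arbitrarily large $M$ for which:*

- *its sample complexity is at most $\varepsilon^{-C}$ for all $\varepsilon$;*
- *micro-averaged $F_1$ needs $\Omega(M^{1/4})$ examples at a constant accuracy, even with exact marginals.*

The proof is in Appendix A.4.

**Remark 2.** *For micro-averages, the criterion can be read from the shared threshold in Equation (11) of [11]. At the utility of the empty classifier, that formula gives $\delta_\emptyset=\alpha\nu/(1-\nu+\alpha\nu)$ for the first family and $\delta_\emptyset=\delta$ for the second. The metric is complete exactly when $\delta_\emptyset=0$.*

## 4 A Metric-Free Reduction Algorithm

We want to reproduce, on each instance, the true-positive count and the prediction size of an unknown $h\in\mathcal H$. An $F$-measure learner controls just one ratio of averages, and it may do so with very low recall. We therefore rescale its prediction, possibly beyond $[0,1]$, and reweight individual labels so that clipping does little harm.

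The rescaling factors and the training sets depend on $h$. We show that they have a short description, called a *code*, and we enumerate all codes.

Fix a scale $k$ and examples $(x_j,Z_j)_{j\le m}$ with $|Z_j|\le k$. A code specifies a multiplier $b_t$ and $n$ groups for each round $t\le R$. A group consists of $q$ entries, each of the form $(j,+)$ or $(j,-)$. The parameters $R,q,B,\delta_0$ are set in Appendix A.2. None depends on $M$ or $k$.

---

**Algorithm 1:** Decoding at scale $k$

**Input:** a code, the examples it names, and a marginal learner for scale $k$.

Set $u_j^1=Z_j$ for every named example.

**for** $t=1,\dots,R$ **do**

1. Turn each group into a training pair. Its instance is that of its first entry. Its marginal vector is the average over its entries of $u_j^t$ for $(j,+)$ and $0$ for $(j,-)$.
2. Run the marginal learner on these $n$ pairs. Replace the output $f(x)$ by $0$ wherever $\|f(x)\|_1>k/\delta_0$. Let $F^t$ be the mean of the result over the learner's randomness.
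3. Set $g^t=b_tF^t$.
4. For $l\in Z_j$, let $u^{t+1}_{j,l}$ be the projection onto $[0,1]$ of $u^t_{j,l}+(1-g^t_l(x_j))/(B\sqrt R)$. The other coordinates remain $0$.

**end for**

**Return:** $\phi=\min\{1,\frac1R\sum_tg^t\}$, taken coordinatewise.

---

The full procedure decodes every code at each scale $k=1,2,4,\dots,2^{J-1}$ and rounds $\phi(x)$ to a set $S_k$. Each choice of one code per scale gives a candidate classifier. The candidate outputs $S_k$ for the largest $k$ with $|S_k|>\varepsilon k/4$, and outputs $\emptyset$ if there is no such $k$.

**Guarantee of the algorithm.**

**Theorem 4.** *Let $n=n(\varepsilon^C)$. From $m\le\varepsilon^{-C}nJ\log^2(2nJ)$ examples, the procedure builds a list $\mathcal F$ with $\ln|\mathcal F|\le m$. For every $\mathbb P$ and every $h\in\mathcal H$, with probability at least $1-\varepsilon$ some $f\in\mathcal F$ satisfies*
$$\Pr\big[f(X)\ \varepsilon\text{-dominates }h(X)\text{ at }Y\big]\ge1-\varepsilon .$$

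The proof is in Appendix A.2. The result is compatible with the insufficiency of marginals for DTA prediction [17], because the marginal learner is run on reweighted data and validation uses the full label vectors.

## 5 Sharpness

**Proposition 5.** *Each of the following holds for a sequence of classes with $M\to\infty$ whose micro-averaged $F_1$ sample complexity satisfies $N_{\rm micro}(\varepsilon)\le\varepsilon^{-C}$.*

1. *Instance-averaged $F_1$ needs $\Omega(\log M)$ examples at a constant accuracy.*
2. *Every micro-averaged $F_1$ learner that outputs a member of $\mathcal H$ needs $\Omega(M^{1/4})$ examples at a constant accuracy.*

The proof is in Appendix A.5. Part 1 shows that the factor $J$ in Theorem 2 is necessary. Part 2 shows that empirical maximization over $\mathcal H$ can be polynomially worse than our bound. In particular, Theorem 2 cannot be obtained through uniform convergence on $\mathcal H$.

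## 6 Conclusions and Future Work

Learning the micro-averaged $F$-measure from marginals is statistically complete for stable monotone multilabel metrics. This holds for every class and without a sparsity assumption. Instance averaging and Hamming loss lack this property.

The reduction takes exponential time, and we have not optimized its large polynomial dependence on $1/\varepsilon$. It does not cover macro-averages, which treat labels individually, or unstable metrics such as subset accuracy. It would be interesting to find efficient versions for particular target metrics, and a combinatorial description of $n(\varepsilon)$ for label sets of unrestricted size.

## Appendix A: Proofs

Constants hidden in $O(\cdot)$ depend only on the coefficients of the metrics.

### A.1 Proof of Lemma 1

Let $D=\mathrm{TP}+\alpha\mathrm{FP}+\beta\mathrm{FN}$, so that $D\ge\min(1,\alpha,\beta)(\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$. If $\mathrm{TP}\le e$, then $\Psi\le e/D$, and the claim follows from $\Psi'\ge0$. Otherwise, monotonicity of (1) in each count gives
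$$\Psi'\ge\frac{\mathrm{TP}-e}{D+(\alpha+\beta)e}\ge\Psi-\frac{(1+\alpha+\beta)e}{D}.\qquad\square$$

### A.2 Proof of Theorem 4

Let $\Psi_{\alpha,\beta}$ be the metric of the marginal learner, and put $\chi=\beta/\alpha$. Rearranging (1) gives
$$\frac{\mathrm{TP}(f)}{\gamma(f)+\chi\pi}=\frac{\alpha\Psi(f)}{1-(1-\alpha-\beta)\Psi(f)}. \tag{5}$$
The right side is increasing in $\Psi\in[0,1]$ and is $L$-Lipschitz, with $L=\alpha/\min(1,\alpha+\beta)^2$.

Fix a scale $k$, a sample size $m\ge2$ and $\theta\in(0,1/2]$. Set
$$\delta_0=\frac{\theta^2}{4(1+\chi)},\quad B=1+\frac2{\chi\delta_0^2},\quad q=\lceil2\theta^{-6}\rceil,\quad R=\Big\lceil\frac{2B^2\ln(2m)}{\theta^2}\Big\rceil.$$
Let $\varepsilon_1=c_1\theta^4$ for a sufficiently small constant $c_1$. We use an $\varepsilon_1$-accurate marginal learner with $n=n(\varepsilon_1)$ examples, extended arbitrarily to inconsistent inputs. Multipliers range over the multiples of $\theta$ in $[0,2/(\chi\delta_0)]$. Hence every $g^t$ has entries in $[0,B]$ and satisfies $\|g^t(x)\|_1\le Bk$.

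Fix $h\in\mathcal H$ and examples $(x_j,Z_j)$ with $|Z_j|\le k$. Let $I=\{j:|h(x_j)|\le k\}$. Given vectors $0\le u_j\le Z_j$, define the *deficits* of a predictor $g$ by
$$v_{j,+}(g)=\frac{\langle u_j,\,h(x_j)-g(x_j)\rangle}{k},\qquad v_{j,-}(g)=\frac{\|g(x_j)\|_1-|h(x_j)|}{k}.$$

**Lemma 6 (one round).** *For every distribution $Q$ on $I\times\{+,-\}$, some choice of groups and multiplier makes steps 1–3 of Algorithm 1 produce a predictor $g$ with $\mathbb E_Q\,v(g)\le O(\theta)$.*

**Proof.** Put
$$z=\frac1k\sum_jQ(j,+)\langle u_j,h(x_j)\rangle,\qquad a=\frac1k\sum_jQ(j,-)|h(x_j)|\le1.$$
If $z\le\theta$, use multiplier $0$. Assume from now on that $z>\theta$.

*An auxiliary marginal problem.* Place mass $\theta Q(j,+)$ on the pair $(x_j,u_j)$ and mass $Q(j,-)$ on the pair $(x_j,0)$. Let $\omega$ be the resulting measure on instances, whose total mass is at most $1$. Let $\eta(x)$ be the conditional mean of the second component.

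Each second component $u$ satisfies $\|(u,\|u\|_1/\sqrt k)\|_2^2\le2k$. Given $x$, the average of $q$ independent copies of this extended vector has mean squared error at most $2k/q\le\theta^6k$. So for each $x$ in the support of $\omega$ there is a group, all of whose entries have instance $x$, with average $\hat\eta(x)$ satisfying
$$\|\hat\eta(x)-\eta(x)\|_2\le\theta^3\sqrt k,\qquad\|\hat\eta(x)\|_1\le\|\eta(x)\|_1+\theta^3k.$$
Set $\hat\eta=0$ elsewhere, and define
$$T(f)=\frac1k\!\int\!\langle f,\eta\rangle\,d\omega,\quad\hat T(f)=\frac1k\!\int\!\langle f,\hat\eta\rangle\,d\omega,\quad G(f)=\frac1k\!\int\!\|f\|_1\,d\omega,\quad\Pi=G(\hat\eta).$$
If $f$ takes values in $[0,1]^M$, then $\|f\|_2^2\le\|f\|_1$. Two applications of Cauchy–Schwarz give
$$|\hat T(f)-T(f)|\le\theta^3\sqrt{G(f)}. \tag{6}$$
Since $T(h)=\theta z>\theta^2$, we have
$$G(h)\le\min(1,a+\theta),\qquad\theta^2/2\le\hat T(h)\le\Pi\le2\theta\le1. \tag{7}$$
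After normalizing $\omega$, the pair $(\omega,\hat\eta)$ is a valid marginal problem, because $\|\hat\eta\|_1\le k$ and $\pi\ge k\Pi\ge\varepsilon_1k$.

*Linearizing the guarantee.* Let
$$\delta=\frac{\hat T(h)}{(1+\theta)(G(h)+\chi\Pi)}.$$
By (7), $\delta\ge\delta_0$. For $h$, the ratio (5) equals $(1+\theta)\delta$. Also $\theta\delta\ge L\varepsilon_1$ when $c_1$ is small. With probability at least $1-\varepsilon_1$, the learner's output $f$ therefore has ratio at least $\delta$, which means
$$\hat T(f)-\delta G(f)\ge\delta\chi\Pi.$$
The truncation in step 2 does not decrease the left side, since $\langle f,\hat\eta\rangle-\delta\|f\|_1<0$ wherever $\|f\|_1>k/\delta_0$. After truncation, the left side is always at least $-\delta/\delta_0$. Its expectation is thus at least
$$\delta\big((1-\varepsilon_1)\chi\Pi-\varepsilon_1/\delta_0\big)\ge\delta\chi\Pi/2,$$
using $\Pi\ge\theta^2/2$ and a small $c_1$.

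Hence there is a training sequence whose mean truncated output $F$ satisfies
$$\hat T(F)\ge\delta\big(G(F)+\chi\Pi/2\big). \tag{8}$$
Every pair in this sequence is described by one group.

*Rescaling.* Let $b=\hat T(h)/\hat T(F)$. By (7) and (8),
$$b\le\frac2{\chi\delta_0}=O(\theta^{-2}),\qquad bG(F)\le\frac{\hat T(h)}\delta=(1+\theta)(G(h)+\chi\Pi)\le a+O(\theta).$$
Applying (6) to $F$ and then to $h$,
$$bT(F)\ge\hat T(h)-\theta^3\sqrt{b\cdot bG(F)}\ge\theta z-O(\theta^2).$$
Round $b$ down to a multiple of $\theta$, and let $g$ be $F$ times the rounded value. Since $T(F)\le\theta$, rounding lowers $bT(F)$ by at most $\theta^2$. Finally,
$$\mathbb E_Q\,v(g)\le\big(z-T(g)/\theta\big)+\big(G(g)-a\big)\le O(\theta).\qquad\square$$

**Lemma 7 (all rounds).** *There are a constant $C_1\ge1$ and a code whose decoding $\phi$ satisfies, for every $j\in I$,*
$$\langle\phi(x_j),Z_j\rangle\ge|h(x_j)\cap Z_j|-C_1\theta k,\qquad\|\phi(x_j)\|_1\le|h(x_j)|+C_1\theta k. \tag{9}$$

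**Proof.** We may assume $I\ne\emptyset$. We use two standard regret bounds, both valid for adaptively chosen sequences.

- With at most $2m$ experts and gains in $[-B,B]$, exponential weights has average regret at most $B\sqrt{2\ln(2m)/R}\le\theta$ ([7]; [8, Theorem 2.2]).
- For linear losses on $[0,1]$ with slopes in $[-B,B]$, projected gradient descent with step $1/(B\sqrt R)$ has average regret at most $B/\sqrt R\le\theta$ [9].

Maintain $u_j^t$ for all $j\in I$ by step 4. Run exponential weights on $I\times\{+,-\}$, with the deficits $v^t$ of round $t$ as gains. In each round, apply Lemma 6 to the current distribution. The first regret bound shows that every average deficit $\frac1R\sum_tv^t_{j,\pm}$ is at most $O(\theta)$. For $(j,-)$, this gives the second inequality in (9).

Now fix $j\in I$ and $l\in Z_j$, and suppress $j$ and $x_j$. Since $h_l\le1$ and $u^t_l\in[0,1]$,
$$h_l-1\le u_l^t(h_l-1)=u_l^t(h_l-g_l^t)+u_l^t(g_l^t-1).$$
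Step 4 is gradient descent on the last term. Writing $\bar g=\frac1R\sum_tg^t$, the average of that term is at most
$$\min_{u\in[0,1]}u(\bar g_l-1)+\theta=\phi_l-1+\theta.$$
Thus $h_l-\phi_l\le\frac1R\sum_tu_l^t(h_l-g_l^t)+\theta$. Summing over $l\in Z_j$ and using the bound for $(j,+)$ proves the first inequality.

The vector $u_j^t$ depends only on $(x_j,Z_j)$ and $g^1,\dots,g^{t-1}$. By induction, Algorithm 1 reproduces every $g^t$ from the code and its named examples, without access to $h$. $\square$

**Lemma 8 (one scale).** *Let $\zeta,\rho\in(0,1/2]$ and $n=n(\zeta^C)$. There is an $m\le\zeta^{-C}(n/\rho)\log^2(2n/\rho)$ with the following property. For any $k$, a sample of size $m$ yields a list $\mathcal F_k$ of classifiers that predict at most $k$ labels, with $\ln|\mathcal F_k|\le\rho m$. For every $\mathbb P$ and $h\in\mathcal H$, with probability at least $1-\rho$, some member of the list has a prediction $S$ satisfying*

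*(a) $|S|\le|h(X)|+\zeta k$, and*

*(b) $|S\cap Y|\ge|h(X)\cap Y|-\zeta k$ whenever $|h(X)|\le k$ and $|Y|\le k$,*

*except with probability $\rho+\rho_k$. Here $\rho_k=48/(\zeta^2k)$ if $k>k_0:=96/\zeta^3$, and $\rho_k=0$ otherwise.*

**Proof.** Choose $\theta$ so that $C_1\theta=\zeta^2/64$. Define a working label set by
$$Z=\begin{cases}\emptyset,&|Y|>k,\\ Y,&|Y|\le k\text{ and }k>k_0,\\ Y\cap h(X),&|Y|\le k\le k_0.\end{cases}$$
In the last case the learner cannot observe $Z$. For $k\le k_0$, we therefore add to each entry of the code a $k$-bit mask that selects a subset of the corresponding $Y_j$.

*Generalization.* A code names at most $\kappa=Rnq$ examples. Let $\Gamma$ be the number of codes, including masks. Both $\kappa$ and $\ln\Gamma$ are at most $\zeta^{-C}n\ln^2(2m)$, uniformly in $k$. After enlarging $C$, we can choose $m$ within the stated bound so that
$$\rho(m-\kappa)\ge\ln(\Gamma/\rho).$$

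Call an example *bad* for $\phi$ if $|h(X)|\le k$ and (9) fails at $(X,Z)$. For a fixed code, $\phi$ is independent of the examples that the code does not name. The probability that its bad set has mass above $\rho$ yet contains none of those examples is at most $e^{-\rho(m-\kappa)}$. Lemma 7 supplies a code with no bad training example. By a union bound, with probability at least $1-\rho$ its bad set has mass at most $\rho$.

It remains to round $\phi$. Consider an example that is not bad and has $|h(X)|\le k$.

*Rounding when $k\le k_0$.* Take $S=\{l:\phi_l\ge1-\zeta/8\}$. Here $Z\subseteq h(X)$, so (9) gives $\sum_{l\in Z}(1-\phi_l)\le\zeta^2k/64$. Hence $|Z\setminus S|\le\zeta k/8$. Moreover,
$$|S|\le\frac{|h(X)|+\zeta^2k/64}{1-\zeta/8}\le|h(X)|+\zeta k/2.$$

*Rounding when $k>k_0$.* Include each label $l$ independently with probability $\phi_l$. The variances of $|S|$ and $|S\cap Z|$ are at most $2k$ and $k$. By Chebyshev's inequality, both are within $\zeta k/4$ of their means except with probability $48/(\zeta^2k)$.

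In both cases, (a) and (b) hold with slack $\zeta k/2$. Finally, delete labels in a fixed order until $|S|\le k$. On the examples just considered this removes at most $\zeta k/2$ labels. When $|h(X)|>k$, it makes (a) automatic. $\square$

**Combining the scales.** Apply Lemma 8 on one sample at all $J$ dyadic scales, with $\zeta=\varepsilon^2/8$ and $\rho=\varepsilon/(2J)$. The product list has $\ln|\mathcal F|\le J\rho m\le m$. With probability at least $1-\varepsilon$, every scale has a member as in the lemma.

The values $\rho_k$ sum to at most $\zeta$ over dyadic $k$. So these members satisfy (a) and (b) at all scales simultaneously, except with probability $J\rho+\zeta\le\varepsilon$. Fix an outcome where they do, write $h=h(X)$, and let $s=|h\cup Y|$.

If scale $k$ is selected, then (a) gives $|h|>(\varepsilon/4-\zeta)k\ge\varepsilon k/8$. Hence
$$\zeta k\le\varepsilon|h|\le\varepsilon s. \tag{10}$$
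This proves the size inequality in (2), which is trivial when the output is empty.

The other inequality is trivial if $s=0$. Otherwise, let $k^*$ be the smallest scale that is at least $s$, so $k^*<2s$. If the selected scale is at least $k^*$, the inequality follows from (b) and (10). In all remaining cases $|S_{k^*}|\le\varepsilon k^*/4$. Then (b) gives
$$|h\cap Y|\le(\varepsilon/4+\zeta)k^*\le\varepsilon s,$$
so every output satisfies the inequality. $\square$

### A.3 Proof of Theorem 2

**Part 1.** Choose $h\in\mathcal H$ within $\varepsilon/4$ of the supremum, and apply Theorem 4 with accuracy $\varepsilon'=\varepsilon/(8\lambda^2)$. The dominating candidate $f$ satisfies $\mathbb EA_i(f)\ge\mathbb EA_i(h)-(\lambda+1)\varepsilon'$ for every $i$. Since $\Phi$ is monotone and Lipschitz, $\mathcal U(f)\ge\mathcal U(h)-\varepsilon/4$.

By Hoeffding's inequality, $O(\lambda^2\varepsilon^{-2}(m+\log(K/\varepsilon)))$ fresh examples estimate every $\mathbb EA_i$, for every candidate, within $\varepsilon/(4\lambda)$. This fails with probability at most $\varepsilon/2$. Selecting the best estimated utility loses at most another $\varepsilon/2$.

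**Part 2.** Let $\mathbb P\in\mathcal P_{k,\varepsilon}$, and let $\Psi$ be the target metric. We may assume that its supremum over $\mathcal H$ exceeds $\varepsilon$. Choose $h$ within $\varepsilon/4$ of the supremum. Since $\Psi(h)\ge\varepsilon/2$ and $\mathrm{TP}(h)\le k$, we have $\gamma(h)\le C_2k/\varepsilon$ for a constant $C_2\ge1$.

Let $\xi=c\varepsilon^2$ with $c$ small, and let $k'=\lceil C_2k/(\varepsilon\xi)\rceil$. Markov's inequality gives $\Pr[|h(X)|>k']\le\xi$. Apply Lemma 8 at the single scale $k'$, with $\zeta=\rho=\xi k/k'=\Theta(\varepsilon^5)$. Its exceptional event has probability at most $2\zeta$. Therefore some candidate satisfies
$$\mathrm{TP}(f)\ge\mathrm{TP}(h)-\zeta k'-k(\xi+2\zeta)\ge\mathrm{TP}(h)-4\xi k,\qquad\gamma(f)\le\gamma(h)+3\xi k.$$
Lemma 1, with $e=7\xi k$ and $\pi\ge\varepsilon k$, gives $\Psi(f)\ge\Psi(h)-\varepsilon/4$.

All counts of all candidates are at most $k'$. Hence $O(\zeta^{-2}(m+\log(1/\varepsilon)))$ fresh examples estimate their expectations within $\xi k$, except with probability $\varepsilon/2$. Applying Lemma 1 in both directions shows that the estimated utilities are within $\varepsilon/4$ of the true ones. Select the best. $\square$

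### A.4 Proof of Theorem 3

Micro-averaged Tversky indices are complete by Theorem 2 and (3). One construction handles all the other metrics, and also part 2 of Proposition 5.

Let $p$ be a large prime, $d=\lfloor\sqrt p\rfloor$ and $\mathcal X=[d]$. Let $r<p$ be a constant. For $A\in\{0,\dots,r\}^d$, define the Reed–Solomon set
$$W_A=\Big\{\Big(t,\sum_{x=1}^dA(x)t^{x-1}\Big):t\in\mathbb F_p\Big\}.$$
Each set has size $p$, and distinct sets share fewer than $d\le p/d$ points. The labels are the points of $\mathbb F_p^2$, together with disjoint blocks $V_1,\dots,V_r$ of $b$ further labels each. With $V_0=\emptyset$, put
$$h_A(x)=W_A\cup V_{A(x)}.$$
We use three versions, each with a constant default classifier. In all three, $d=\Theta(M^{1/4})$.

| Case | Metric shown to be easy | Range of $A(x)$ | $b$ | Default |
|---|---|---|---|---|
| I | any in (4) with $\delta_\emptyset>0$ | $1,\dots,r=\lceil16/\delta_\emptyset\rceil$ | $\lfloor\delta_\emptyset p\rfloor$ | $\emptyset$ |
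| II | instance-averaged Tversky | $0,1$ | $2p$ | $V_1$ |
| III | micro-averaged $F_1$ | $1,2$ | $p$ | $V_1\cup V_2$ |

**A short list.** Let $\xi=c\varepsilon^2$ with $c$ small. Put $\mu=\mathbb E[Y\,\mathbf 1\{|Y|\le p/\xi\}]$, and call $A$ *heavy* if $\langle W_A,\mu\rangle\ge\xi p$.

Let $\hat\mu$ be the empirical version of $\mu$ from $\lceil4/\xi^4\rceil$ examples. Then $\mathbb E\|\hat\mu-\mu\|_2^2\le\xi^3p/4$. With probability at least $1-\xi$ we have $\|\hat\mu-\mu\|_2\le\xi\sqrt p/2$, and then every heavy $A$ lies in
$$\Lambda=\{A:\langle W_A,\hat\mu\rangle\ge\xi p/2\}.$$
We bound $|\Lambda|$ as in the Johnson bound. Since $\|\hat\mu\|_2^2\le p/\xi$, Cauchy–Schwarz applied to $\sum_{A\in\Lambda}W_A$ gives
$$(|\Lambda|\xi p/2)^2\le(p/\xi)\big(|\Lambda|p+|\Lambda|^2p/d\big).$$
If $d\ge8/\xi^3$, it follows that $|\Lambda|\le8/\xi^3$. Otherwise, use $|\Lambda|\le(r+1)^d$. Either way, $\log(1+|\Lambda|)=O(\xi^{-3})$.

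The learner validates the default and the classifiers $h_A$ with $A\in\Lambda$. This takes $\varepsilon^{-C}$ examples. For instance-averaged fractions, Hoeffding's inequality applies directly. For the other metrics, each candidate has constant prediction size, so it suffices to estimate $\mathrm{TP}$ and $\pi$ within $\xi k$.

**The default matches every non-heavy $A$.** Let $e=|W_A\cap Y|$. Splitting according to whether $|Y|\le p/\xi$, and for the second bound according to whether $k\le p/\xi$, gives
$$\mathbb E\frac e{\max(p,|Y|)}\le2\xi,\qquad\mathbb E\,e\le\xi\max(p,k)\ \text{ on }\mathcal P_{k,\varepsilon}. \tag{11}$$
In particular, $\mathbb Ee/\max(p,\pi)\le\xi/\varepsilon$ on $\mathcal P_{k,\varepsilon}$.

*Case I.* Pointwise, $\mathrm{TP}-\delta_\emptyset|h_A|\le e$. For weighted Hamming accuracy, the advantage of $h_A$ over $\emptyset$ is nonpositive if $k\le\delta_\emptyset p$, and is at most $\xi/\delta_\emptyset$ otherwise. For the fractional family,
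$$\Psi_{\alpha,\beta,\nu}-\nu=\frac{(1-\nu+\alpha\nu)(\mathrm{TP}-\delta_\emptyset|h_A|)}{\mathrm{TP}+\alpha\mathrm{FP}+\beta\mathrm{FN}}.$$
The denominator is $\Omega(\max(p,|Y|))$ for individual counts and $\Omega(\max(p,\pi))$ for expected counts. The empty prediction scores at least $\nu$. By (11), the advantage is $O(\xi/\varepsilon)$ under either averaging.

*Case II.* If $A(x)=0$, the score of $h_A(x)$ is at most $\lambda_0e/\max(p,|Y|)$. If $A(x)=1$, Lemma 1 bounds its advantage over $V_1$ by the same quantity. The expected advantage is $O(\xi)$.

*Case III.* The default has the same size as $h_A$ and loses at most $\mathbb Ee$ true positives. Lemma 1 bounds the advantage by $O(\xi/\varepsilon)$.

For small $c$, the learner is therefore $\varepsilon$-accurate in all three cases.

**Hardness of micro-averaged $F_1$ in Cases I and II.** Draw $A$ with independent coordinates. Let $X$ be uniform and $Y=V_{A(X)}$, and take $k=b$. The labels equal their marginals, so exact marginals give no extra information. Condition on $n$ examples and on the learner's output $f$. The unseen coordinates of $A$ retain their prior distribution.

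In Case I, take $A(x)$ uniform on $[r]$. For large $p$, $F_1(h_A)=2b/(2b+p)\ge\delta_\emptyset/2$. On the other hand, $\pi=b$ and $\mathbb E\,\mathrm{TP}(f)\le bn/d+\gamma(f)/r$. For $n\le d/r$, this gives
$$\mathbb EF_1(f)\le2n/d+2/r\le\delta_\emptyset/4.$$
An $\varepsilon$-accurate learner has expected regret at most $2\varepsilon$. So $\Omega(d)$ examples are needed when $\varepsilon<\delta_\emptyset/8$.

In Case II, take $\Pr[A(x)=1]=1/4$. Let $w\le2p$ be the average number of labels of $V_1$ that $f$ predicts, and let $\Delta=n/d+d^{-1/2}$. By Chebyshev's inequality, with probability at least $0.9$,
$$\pi=p/2\pm O(p\Delta),\qquad\mathrm{TP}(f)=w/4\pm O(p\Delta).$$
For small $\Delta$, it follows that
$$F_1(h_A)=\frac{2\pi}{2\pi+p}\ge\frac12-O(\Delta),\qquad F_1(f)\le\frac w{p+2w}+O(\Delta)\le\frac25+O(\Delta).$$
On this event the promise $\pi\ge k/20$ also holds. So accuracy $1/20$ requires $\Omega(d)$ examples. $\square$

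### A.5 Proof of Proposition 5

**Part 1.** Let $\mathcal X=[d]$. Give each $x$ two blocks of $2^x$ labels, with all blocks disjoint. Let $\mathcal H$ contain every choice of one block per instance. Then $d=\Theta(\log M)$.

For micro-averaged $F_1$ on $\mathcal P_{k,\varepsilon}$, take $h$, $\xi$ and $k'$ as in part 2 of Appendix A.3. Replace $h(x)$ by $\emptyset$ unless $\xi k\le2^x\le k'$. This loses at most $2\xi k$ expected true positives and adds no false positives. Only $O(\log(1/\varepsilon))$ instances lie in this window, so there are at most $\varepsilon^{-C}$ such truncated classifiers. Validation as in Appendix A.3 gives $N_{\rm micro}(\varepsilon)\le\varepsilon^{-C}$.

For instance-averaged $F_1$, draw $h$ uniformly, let $X$ be uniform, and set $Y=h(X)$. The optimum is $1$. At an unseen instance, a prediction containing fractions $a$ and $a'$ of the two blocks has expected score at most
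$$\frac{a+a'}{1+a+a'}\le\frac23.$$
With at most $d/2$ examples, the expected regret is therefore at least $1/6$.

**Part 2.** Use Case III of Appendix A.4, where $N_{\rm micro}(\varepsilon)\le\varepsilon^{-C}$ was proved. Draw $A$ uniformly, let $X$ be uniform, and set $Y=V_{A(X)}$. The micro-averaged $F_1$ of $h_{A'}$ is $2/3$ times the fraction of coordinates on which $A'$ and $A$ agree. After $n$ examples, the expected agreement is at most $1/2+n/d$. For $n\le d/4$, every learner with output in $\mathcal H$ thus has expected regret at least $1/6$. $\square$
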